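# Tournament Robustness with Almost the Fewest Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A knockout tournament can be protected against bribery by letting each player start at several leaves of the tournament tree. Efremenko, Molter, and Zehavi constructed a tree for $n$ players in which a strongest player, if one exists, wins despite $k$ manipulated games on every leaf-to-root path. Their tree has height about $1.44\log_2 n+3k$, which bounds its number of games by about $n^{1.44}8^k$.

We give a tree, not necessarily balanced, with the same guarantee and the same height bound up to an additive constant. For all $n\ge3$ and $k\ge0$, its number of games is optimal up to a factor $O(\sqrt{k+1}\,(\log n)^{O(1)})$. In particular, the correct base of the exponential dependence on $k$ is $2+\sqrt5\approx4.24$, not $8$.

We also answer negatively a question of the same authors about settings without a strongest player. If the winner has to be unaffected by the manipulations no matter who beats whom, then height $O(\log n+k)$ is impossible in general.

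## 1 Introduction

In a *knockout tournament*, players start at the leaves of a binary tree. Each inner vertex hosts a game between the players arriving from its children, and whoever takes the root is the champion. The format needs few games, but it is fragile, since one bribed game can eliminate the best player.

### 1.1 The Price of Redundancy

Efremenko, Molter, and Zehavi [8] proposed to remove this fragility by assigning many leaves to each player. Call a tree *$k$-robust* if a player who beats everybody else always wins, provided that at most $k$ games are manipulated on each leaf-to-root path. The tree is fixed without knowing who this player is.

Let $\phi=(1+\sqrt5)/2$, and let $\log$ have base two. The main theorem of [8] gives a $k$-robust tree of height at most $\lceil\log_\phi n\rceil+3k$. This tree therefore has $O(n^{1/\log\phi}\,8^k)$ games, where $1/\log\phi\approx1.44$. We ask how many games are really needed, and whether the assumption of a strongest player can be dropped.

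### 1.2 Main Technical Contribution

For $\mu>4$, let $\alpha(\mu)$ be the unique positive solution of $(1+\mu^{-1/\alpha})^\alpha=2^{\alpha-1}$. Define

$$S(n,k)=\min_{\mu\ \ge\ 2+\sqrt5}\ n^{\alpha(\mu)}\mu^{k+1}.$$

Note that $2+\sqrt5=\phi^3$. We have $\alpha(8)=1/\log\phi$ and $\alpha(\phi^3)\approx9.077$. Our main result is the following. The formal statements are Theorems 7 and 9.

**Theorem 1 (Informal).** *For all $n\ge3$ and $k\ge0$ there is a tournament tree $T$ for $n$ players with the following properties.*

- **[Robustness.]** *If there is a strongest player, it wins whenever each leaf-to-root path contains at most $k$ manipulated games.*
- **[Height.]** *$T$ has height at most $\log_\phi n+3k+O(1)$.*
- **[Games.]** *$T$ has $O(S(n,k))$ games. In particular, it has $O(n^{9.08}(2+\sqrt5)^k)$ games.*
- **[Optimality.]** *Every $k$-robust tree for $n$ players, of any height, has $\Omega\big(S(n,k)/(\sqrt{k+1}\,(\log n)^{O(1)})\big)$ games.*

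*All implicit constants are absolute.*

The bound that follows from [8] is the term $\mu=8$ of the minimum. For $k=10\log n$, for example, it is about $n^{31.44}$, while our tree has $O(n^{26})$ games. The tolerated fraction of manipulated rounds still tends to $1/3$ as $k/\log n$ grows.

As the model of [8] allows, our leaves lie at different depths. Balancing the tree would only add games of a player against itself. The construction is explicit, but its constants are large, and we do not claim the linear construction time of [8].

The second open question of [8] asks whether height $O(\log n+k)$ suffices when no strongest player exists. There it is noted that height $O(k\log n)$ does. We formalize the question without prescribing who should win. A tree is *$k$-stable* if, for every pattern of game results, $k$ manipulations per path cannot change the champion.

**Theorem 2 (Informal).** *For $k=\lceil\log n\rceil$, every $k$-stable tree in which $n$ players appear has height $\Omega(\log n\cdot\sqrt{\log\log n})$. For $n$ a power of two and any $k$, a $k$-stable tree that always selects the winner of the standard bracket has height at least $k\log n$.*

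The formal statements are Theorem 12 and Observation 15.

### 1.3 Comparison with Other Methods to Ensure Robustness

Robust trees are equivalent to codes with feedback (Lemma 6), that is, to strategies in the Rényi–Ulam liar game [13]. The quantity usually studied there is the height. For $k=\Theta(\log n)$, its optimum was determined asymptotically by Berlekamp [1, 2] and Zigangirov [14].

If $k\le0.64\log n$, their results already give trees with $S(n,k)^{1+o(1)}$ games. If $k\ge0.65\log n$, they show that the height in [8] is asymptotically optimal, so reducing the height cannot improve the exponent in the number of games. The main gain of Theorem 1 lies in this second range. We do not claim the height bound on its own as new.

The error-correcting tournaments of Beygelzimer, Langford, and Ravikumar [3] send losers into further games, so they are not trees in the present sense. Trees with repeated leaves and arbitrary game results are known as voting trees, see for example [11].

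### 1.4 Connection to Communication Protocols

Like [8], we obtain our tree from a feedback protocol. The translation in both directions is a special case of the noisy Karchmer–Wigderson correspondence of Kalai, Lewko, and Rao [12] and of Braverman, Efremenko, Gelles, and Yitayew [5].

Our protocol splits the messages into two sets of nearly equal weight, an idea that goes back to Horstein [10] and Berlekamp [1]. The weights come from regularized maxima of the kind used in online learning [7]. We use one potential for the size and one for the height, and mix them in the spirit of Blackwell's approachability theorem [4].

The constant $\phi^3$ arises when exactly three players are in contention. This bottleneck is familiar from the zero-rate error exponent with feedback [1, 6]. Our lower bound follows the pattern of Berlekamp's volume and translation bounds [2], but counts leaves instead of levels.

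## 2 Tournaments and Manipulation

We use the model of [8] and identify each player with its seed position. A *tournament tree* for $N=\{1,\dots,n\}$ is a finite rooted full binary tree whose leaves are labeled with players, so that every player appears. Its inner vertices are the *games*. Their number is the number of leaves minus one.

A *winner function* assigns a winner $w(i,j)\in\{i,j\}$ to each pair of players. Player $i$ is *strongest* if $w(i,j)=w(j,i)=i$ for all $j$.

In a *conduction*, each leaf is won by its label, and each inner vertex is won by one of the winners $i,j$ of its children. The game is *manipulated* if this player is not $w(i,j)$. An *$\ell$-conduction* has at most $\ell$ manipulated games on every leaf-to-root path. We apply this notion to subtrees as well. The *honest winner* of a vertex is its winner in the $0$-conduction.

A tree is *$k$-robust* if, for every winner function with a strongest player, that player wins the root in every $k$-conduction. It is *$k$-stable* if, for every winner function, all $k$-conductions have the same winner at the root.

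## 3 Communication with Feedback Channel and Adversarial Noise

### 3.1 Protocol Trees

Alice sends a message $i\in N$ to Bob bit by bit. She sees what he receives, and an adversary flips at most $k$ bits.

Formally, a *protocol* is a rooted full binary tree in which every message has a *preferred child* at every inner vertex. For a vertex $v$, let $x_i(v)$ be $k+1$ minus the number of steps from the root to $v$ that do not go to the child preferred by $i$. We call $x_i(v)$ the number of *lives* of $i$, and the vector $x(v)\in\mathbb Z^n$ the *state*. Message $i$ is *alive* at $v$ if $x_i(v)\ge1$.

A finite protocol with labeled leaves is *correct* if at each leaf no message other than its label is alive.

### 3.2 A Potential Function

For $\lambda>1$ put $\alpha=1/\log\frac{2\lambda}{1+\lambda}$ and $\mu=\lambda^\alpha$. Then $\alpha$ decreases in $\lambda$. Moreover, $\log\mu=y/g(y)$ for $y=\ln\lambda$ and $g(y)=\ln\frac2{1+e^{-y}}$. As $g$ is strictly concave and bounded above, with $g(0)=0$ and $g'(0)=1/2$, the number $\mu$ increases from $4$ to infinity. This parametrizes the function $\alpha(\mu)$.

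Write
$$m=\ln\mu,\qquad \hat m=\min(m,\ln8),\qquad \theta=\frac{\lambda-1}{\lambda+1},\qquad\gamma=2\alpha\theta .$$
From now on $\mu\ge\phi^3$, so that $1<\alpha<9.08$, $\theta>0.07$, and $\gamma\le20$. The ratio $\gamma/m=\tanh(y/2)/(y/2)$ decreases in $y$. It equals $0.856\ldots$ at $\mu=8$, where $\lambda=\phi^3$. Hence
$$0.85\,m\le\gamma\le m\qquad\text{if }\mu\le8.\tag{1}$$

We fix the constants
$$c=10^{-4},\qquad\eta=10^{-3},\qquad\delta_0=c/40,\qquad\beta=4/(\eta\delta_0),\qquad\varepsilon=c/800.$$

Let $n\ge4$. Let $K$ be the set of probability vectors $\rho$ on $N$ with $\rho_i+\rho_j\le3/5$ for all $i\ne j$. This set is compact and convex, and it contains the uniform vector. Define
$$F_x(\rho)=m\langle\rho,x\rangle-\alpha\sum_i\rho_i\ln\rho_i-(\beta+2)\|\rho\|_2^2,\qquad G(x)=\max_{\rho\in K}F_x(\rho).$$
By strict concavity, the maximizer $\pi$ is unique. We write $D$ for relative entropy in nats, and $d(b\|a)$ for its binary version.

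**Lemma 3.** *If $x_1\ge\dots\ge x_n$, then $\pi_1\ge\dots\ge\pi_n>0$. Moreover, every $\rho\in K$ satisfies*
$$F_x(\rho)\le G(x)-\alpha D(\rho\|\pi)-(\beta+2)\|\rho-\pi\|_2^2,\tag{2}$$
$$\mu^{\langle\rho,x\rangle}\le e^{\beta+2}\,\pi_1^\alpha\,e^{G(x)}.\tag{3}$$

*Proof.* Swapping two coordinates of $\pi$ that are in the wrong order would not decrease $F_x$, which contradicts uniqueness. If a coordinate were zero, a small move towards the uniform vector would increase $F_x$, because the entropy has infinite slope there.

Expanding the definition gives
$$F_x(\rho)=F_x(\pi)+\langle\nabla F_x(\pi),\rho-\pi\rangle-\alpha D(\rho\|\pi)-(\beta+2)\|\rho-\pi\|_2^2 .$$
The inner product is nonpositive by optimality of $\pi$, which proves (2). Rearranging (2) yields $m\langle\rho,x\rangle\le G(x)+\alpha\sum_i\rho_i\ln\pi_i+\beta+2$, and (3) follows. ∎

The next lemma bounds the potential after the messages in a set $A$ lose one life each. Its first part will serve for nearly even splits, and its second part for all other splits.

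**Lemma 4.** *Let $x$ be sorted as above and let $\emptyset\ne A\subsetneq N$. Let $\delta\ge0$ satisfy $\delta\min(|A|,n-|A|)\le1$. Put $a=\pi(A)$, $z=a-\frac12$, and $\kappa=\beta\delta+\pi_1^2$. Then*

1. $G(x-\mathbf 1_A)-G(x)\le-\ln2-\gamma z-c\,\big(z^2+\min(\kappa,1)\big)$,
2. $G(x-\mathbf 1_A)-G(x)\le-\hat m a+2/\kappa$.

*Proof.* Let $\rho$ be the maximizer for $x-\mathbf 1_A$, and let $b=\rho(A)$. The Cauchy–Schwarz inequality on the smaller of $A$ and $N\setminus A$ gives $\|\rho-\pi\|_2^2\ge\delta(b-a)^2$.

Let $\tilde\rho$ arise from $\pi$ by rescaling it on $A$ and on $N\setminus A$ to the masses $b$ and $1-b$. Then $D(\rho\|\pi)=d(b\|a)+D(\rho\|\tilde\rho)$ and $|\tilde\rho_1-\pi_1|\ge\pi_1|b-a|$. By Pinsker's inequality,
$$\alpha D(\rho\|\tilde\rho)+2\|\rho-\pi\|_2^2\ge2(\rho_1-\tilde\rho_1)^2+2(\rho_1-\pi_1)^2\ge\pi_1^2(b-a)^2 .$$
Since $G(x-\mathbf 1_A)=F_x(\rho)-mb$, inequality (2) now gives
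$$G(x)-G(x-\mathbf 1_A)\ge mb+\alpha\,d(b\|a)+\kappa(b-a)^2.\tag{4}$$
The right side is at least $\hat mb+\kappa(b-a)^2\ge\hat ma-\hat m^2/(4\kappa)$. This proves part 2.

For part 1, put $Z=1-a+a/\lambda=2^{-1/\alpha}(1-2\theta z)$ and $a^*=a/(\lambda Z)$. We use Pinsker's inequality and the bound $-\ln(1-u)\ge u+u^2/4$ for $|u|<1$ to get
$$mb+\alpha\,d(b\|a)=\alpha\,d(b\|a^*)-\alpha\ln Z\ge2(b-a^*)^2+\ln2+\gamma z+\theta^2z^2.$$
Also $a-a^*=a(1-a)(1-1/\lambda)/Z\ge\theta(\frac14-z^2)$. With $\kappa'=\min(\kappa,1)$, it follows that
$$2(b-a^*)^2+\kappa(b-a)^2\ge\frac{\kappa'}2(a-a^*)^2\ge\theta^2\Big(\frac{\kappa'}{32}-\frac{z^2}4\Big).$$
Substituting both estimates into (4) and using $\theta^2/32\ge c$ proves part 1. ∎

### 3.3 The Protocol

Fix $n\ge4$, $k\ge0$, and $\mu\ge\phi^3$. We use two potentials $G_0$ and $G_1$, with parameters $\mu_0=\mu$ and $\mu_1=\max(\mu,8)$. For $j\in\{0,1\}$, the symbols $\alpha_j,m_j,\hat m_j,\gamma_j,\pi^j$ refer to $G_j$.

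Each vertex carries two *budgets*, $B_0$ for the size and $B_1$ for the height. At the root, $B_j=n^{\alpha_j}\mu_j^{k+1}$. A vertex with state $x$ is processed as follows.

1. Renumber the messages so that $x_1\ge\dots\ge x_n$. If $x_2\le0$, the vertex is a leaf labeled with message $1$.
2. Otherwise put $P_j=(e^{G_j(x)}/B_j)^\varepsilon$ and
$$\omega=\frac{P_0\gamma_0\pi^0+P_1\gamma_1\pi^1}{P_0\gamma_0+P_1\gamma_1}.$$
3. Start with the two *sides* $\{1\}$ and $\{2,3\}$. Add the messages $4,\dots,n$ in this order, each to a side of currently least $\omega$-weight. Let $\delta\ge0$ be the final difference of the two weights.
4. For each side $A$, create a child with state $x-\mathbf 1_A$. Thus the messages in $A$ prefer the other child. The child gets the budgets $f_AB_0$ and $B_1/2$, where
$$f_A=\begin{cases}\frac12\exp\big(-c(\pi^0_1)^2/2\big)&\text{if }\delta\le\delta_0,\\[2pt] \exp(\eta-\hat m_0\bar a_A)&\text{if }\delta>\delta_0,\end{cases}\qquad\quad \bar a_A=\frac{\sum_jP_j\hat m_j\pi^j(A)}{\sum_jP_j\hat m_j}.$$

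We show in Section 4.2 that the resulting tree is finite. First we show that both potentials stay within a constant factor of their budgets.

**Lemma 5.** *Every vertex satisfies $e^{G_j(x)}\le2^{1/\varepsilon}B_j$ for $j=0,1$. At every inner vertex, both factors $f_A$ are at most $2/3$, and their sum is at most $1-c(\pi_1^0)^2/4$.*

*Proof.* We begin with the split. The vector $\omega$ lies in $K$ and is sorted. Let $R$ be a heaviest side, so that $\omega(R)=(1+\delta)/2$. We claim that
$$\delta\le1/5\qquad\text{and}\qquad\delta|R|\le1 .$$
If $|R|\le2$, this follows from $\omega(R)\le3/5$. Otherwise, let $i\ge4$ be the last message added to $R$. Then $\delta\le\omega_i$, and every member of $R$ has weight at least $\omega_i$. Hence $3\delta\le\delta|R|\le(1+\delta)/2$, which gives the claim. So Lemma 4 applies, with this $\delta$, to both sides and both potentials.

Fix a side $A$ and put $z_j=\pi^j(A)-\frac12$. Let $\Delta_j$ be the change of $G_j-\ln B_j$ on passing to the child for $A$. We will find numbers $y_j$ with $|y_j|\le20$ such that
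$$\Delta_j\le-y_j-\varepsilon y_j^2\qquad\text{and}\qquad P_0y_0+P_1y_1\ge0.\tag{5}$$

- **Case $\delta\le\delta_0$.** The bounds on $f_A$ are immediate. For potential $j$ we have
$$c\min(\kappa,1)\ge\tfrac c2\min(\beta\delta,1)+\tfrac c2(\pi_1^j)^2\ge20\delta+\tfrac c2(\pi_1^j)^2.$$
So Lemma 4(1) gives $\Delta_j\le-\gamma_jz_j-cz_j^2-20\delta$. Put $y_j=\gamma_j(z_j+\delta/2)$. As $\gamma_j\le20$, we get $\Delta_j\le-y_j-c(z_j^2+\delta^2)$ and $y_j^2\le800(z_j^2+\delta^2)$. Moreover, $\sum_jP_jy_j$ is a positive multiple of $\omega(A)-\frac12+\frac\delta2\ge0$. This proves (5).

- **Case $\delta>\delta_0$.** We first show that $\bar a_A\in[0.34,0.66]$. If $\mu\ge8$, then $\pi^0=\pi^1=\omega$, so $\bar a_A=\omega(A)\in[0.4,0.6]$. If $\mu<8$, then $\hat m_j=m_j$, and (1) together with $\delta\le1/5$ gives
$$\Big|\sum_jP_jm_jz_j\Big|\le\frac1{10}\sum_jP_j\gamma_j+\frac12\sum_jP_j(m_j-\gamma_j)\le0.16\sum_jP_jm_j .$$
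Consequently, $f_A\le e^\eta\phi^{-1.02}<2/3$. The two values $\bar a_A$ add up to $1$. By convexity, the two factors therefore add up to at most $e^\eta(\phi^{-1.02}+\phi^{-1.98})<1-\eta$, which suffices.

  Put $y_j=\hat m_j(\pi^j(A)-\bar a_A)$, so that $\sum_jP_jy_j=0$ and $y_j^2<5$. We have $2/\kappa\le\eta/2$ and $\hat m_1\bar a_A\ge0.34\ln8\ge\ln2+\eta$. Hence Lemma 4(2) gives $\Delta_j\le-y_j-\eta/2$ for both $j$. This proves (5).

Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, statement (5) implies
$$\sum_jP_je^{\varepsilon\Delta_j}\le\sum_jP_j(1-\varepsilon y_j)\le P_0+P_1.$$
So $\sum_j(e^{G_j}/B_j)^\varepsilon$ never increases from a vertex to a child. At the root it is at most $2$, because $G_j\le m_j(k+1)+\alpha_j\ln n$ there. ∎

## 4 Tournament Robustness

### 4.1 Tournaments and Communication Protocols

We need the following case of the correspondence in [5, 12], and include its short proof.

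**Lemma 6.** *A tournament tree is $k$-robust if and only if some choice of preferred children makes it a correct protocol.*

*Proof.* Consider a correct protocol, and let $i$ be strongest. We show by induction from the leaves that if $x_i(v)\ge1$, then $i$ wins $v$ in every $(x_i(v)-1)$-conduction of the subtree of $v$. For leaves this is correctness.

If the game at $v$ is not manipulated, then $i$ wins its preferred child by induction, and hence wins $v$. If it is manipulated, then the paths in both child subtrees have at most $x_i(v)-2$ manipulations. Since $i$ has at least $x_i(v)-1$ lives at both children, it wins both of them, and again it wins $v$.

Conversely, consider a $k$-robust tree. Fix a player $i$ and a winner function for which $i$ is strongest. Let $q(v)$ be the least $\ell$ such that $i$ fails to win $v$ in some $\ell$-conduction of its subtree, with $q(v)=\infty$ if there is none. For the children $v',v''$ of $v$,
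$$q(v)\le\max(q(v'),q(v''))\qquad\text{and}\qquad q(v)\le1+\min(q(v'),q(v'')).$$
Indeed, the adversary can stop $i$ in both subtrees, or stop it in one subtree and promote the winner of that subtree.

Let $i$ prefer a child with the larger value of $q$. As $q\ge k+1$ at the root, we get $q(v)\ge x_i(v)$ everywhere. So every leaf at which $i$ is alive is labeled $i$. ∎

### 4.2 The Upper Bound

**Theorem 7.** *Let $n\ge3$, $k\ge0$, $\mu\ge2+\sqrt5$, and $\nu=\max(\mu,8)$. There is a $k$-robust tree for $n$ players with $O(n^{\alpha(\mu)}\mu^{k+1})$ games and height at most*
$$\alpha(\nu)\log n+(k+1)\log\nu+O(1).$$
*The implicit constants do not depend on $n$, $k$, or $\mu$.*

We analyze the protocol of Section 3.3. For a sorted state $x$, let
$$\Psi=x_1+x_2+\max(x_3,x_2-1).$$
This quantity cannot increase when lives are lost. It is at least $2$ at inner vertices. It is at least $0$ at their children, because messages $1$ and $2$ are on different sides.

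Call an inner vertex *crowded* if $x_4\ge x_2-1$. The root is crowded. Intuitively, the budgets pay for the crowded vertices, and elsewhere only three messages matter.

**Lemma 8.** *Let $v$ be an inner vertex, and let $C_1=2^{1/\varepsilon}e^{\beta+2}$.*

1. *If $v$ is not crowded, then $\Psi$ drops by at least $1$ at one child and by at least $2$ at the other.*
2. *If $v$ is crowded, then $1\le\mu_j^{(\Psi(v)-2)/3}\le C_1(\pi_1^j)^{\alpha_j}B_j(v)$ for $j=0,1$.*

*Proof.* For part 1, let $x_3'=\max(x_3,x_2-1)$. The states of the two children are coordinatewise at most
$$(x_1-1,\ x_2,\ x_3',\ x_2-2,\dots,x_2-2)\quad\text{and}\quad(x_1,\ x_2-1,\ x_3'-1,\ x_2-2,\dots,x_2-2).$$
In each of these vectors, the first three entries are three largest ones, and the two smaller among them differ by at most $1$. So its value of $\Psi$ is the sum of the first three entries. These sums are $\Psi(v)-1$ and $\Psi(v)-2$.

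For part 2, take $\rho=(\frac13,\frac29,\frac29,\frac29,0,\dots,0)\in K$. Then
$$\langle\rho,x\rangle\ge\frac{x_1+2x_2}3-\frac49\ge\frac{\Psi(v)-2}3\ge0.$$
Now apply (3) and Lemma 5. ∎

*Proof of Theorem 7.* Assume first that $n\ge4$, and write $B_j^*$ for the budgets of the root.

*Height.* Let $v$ be crowded. Since $\mu_1\ge8$, Lemma 8(2) gives $2^{\Psi(v)-2}\le C_1B_1^*2^{-\operatorname{depth}(v)}$. By Lemma 8(1), every vertex whose nearest crowded proper ancestor is $v$ has depth at most
$$\operatorname{depth}(v)+1+\Psi(v)\le\log B_1^*+O(1).$$
This is the claimed height. In particular, the protocol is finite, and it is correct by step 1. Every player labels the leaf reached by following its preferences. By Lemma 6, the tree is $k$-robust.

*Games.* We have $\phi^{-1}+\phi^{-2}=1$, and $\phi^\Psi\ge1$ at the leaves. So by Lemma 8(1), at most $2\phi^{\Psi(v)}$ leaves have $v$ as their nearest crowded ancestor. It remains to show that
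$$\sum_{v\text{ crowded}}\phi^{\Psi(v)-2}=O(B_0^*).$$

- **Case $\alpha_0\ge2$.** Let $v',v''$ be the children of a crowded vertex $v$. Since $\mu\ge\phi^3$, Lemmas 8(2) and 5 give
$$\phi^{\Psi(v)-2}\le C_1(\pi_1^0)^2B_0(v)\le\frac{4C_1}c\big(B_0(v)-B_0(v')-B_0(v'')\big).$$
The difference in parentheses is nonnegative at every inner vertex. Its sum over all inner vertices telescopes to at most $B_0^*$.

- **Case $\alpha_0<2$.** Then $\mu>3+2\sqrt2$, and so $\phi^3<\mu^{0.9}$. For crowded $v$, Lemma 8(2) gives $1\le\phi^{\Psi(v)-2}\le(C_1B_0(v))^{0.9}$. For an integer $i\ge0$, consider the crowded vertices with $(3/2)^i\le C_1B_0(v)<(3/2)^{i+1}$. By Lemma 5, none of them is an ancestor of another, so their budgets add up to at most $B_0^*$. They therefore contribute at most $(3/2)^{-i/10}C_1B_0^*$. Summing over $i$ gives $O(B_0^*)$.

For $n=3$, take the protocol for four messages, discard one message, and give its leaves to any other. The protocol remains correct. As $\alpha<10$, only the constants change. ∎

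To obtain the first three items of Theorem 1, choose $\mu$ attaining the minimum in $S(n,k)$. If $\mu\le8$, the height bound is $\log_\phi n+3k+O(1)$. If $\mu>8$, it is $\log S(n,k)+O(1)$, which is no larger by minimality.

### 4.3 The Lower Bound

**Theorem 9.** *For $n\ge3$ and $k\ge0$, every $k$-robust tree for $n$ players has*
$$\Omega\left(\frac{S(n,k)}{\sqrt{k+1}\,(\log n)^{O(1)}}\right)$$
*games, with absolute implicit constants.*

Fix such a tree, and let $L$ be its number of leaves. By Lemma 6, we may view it as a correct protocol.

**Lemma 10.** *If three players each have at least $\ell+1\ge1$ lives at $v$, then together they label $\Omega(\phi^{3\ell}/\sqrt{\ell+1})$ leaves in the subtree of $v$.*

*Proof.* First, two players with at least $y+1$ and $y'+1$ lives at a vertex, where $y,y'\ge0$, label at least $\binom{y+y'}{y}$ leaves of its subtree. We use induction on the height of the vertex, which is inner because both players are alive. If $yy'=0$, follow the preferences of one player to a leaf. Otherwise, if they prefer the same child, pass to that child. If they prefer different children, use Pascal's rule.

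Now give each of the three players a counter. It equals $\ell$ at $v$ and drops by one whenever the player loses a life. Let $y_1\ge y_2\ge y_3$ be the sorted counters.

On every path down from $v$, stop at the first vertex with $y_1\ge\phi y_2$. Before that we have $y_2\ge1$, so the path cannot end earlier. Each sorted counter drops by at most one per step. Hence every stopping vertex satisfies
$$y_2\ge0\qquad\text{and}\qquad\phi y_2\le y_1<\phi(y_2+1).$$

Let $Q=\phi^{y_1+y_2+y_3}$. The values of $Q$ at the two children of a vertex add up to $(\phi^{-s}+\phi^{s-3})Q\ge Q$ for some $s\in\{0,1,2,3\}$. So the sum of $Q$ over the stopping vertices is at least $\phi^{3\ell}$.

At a stopping vertex, let $Y$ be binomial with $y_1+y_2\le2\ell$ trials and success probability $\phi^{-2}$. Its mean lies in $[y_2,y_2+1)$. By Stirling's formula,
$$\binom{y_1+y_2}{y_2}=\phi^{y_1+2y_2}\Pr[Y=y_2]=\Omega\big(Q/\sqrt{\ell+1}\big).$$
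Summing the two-player bound over the stopping vertices proves the lemma. ∎

**Lemma 11.** *If $t$ and $0\le j\le k$ are integers with $n\binom tj\ge3\cdot2^t$, then $L=\Omega\big(2^t\phi^{3(k-j)}/\sqrt{k+1}\big)$.*

*Proof.* Extend the tree below its leaves, with arbitrary preferences, until it has $2^t$ vertices at depth $t$. For such a vertex $v$, let $n_v$ be the number of players that have lost exactly $j$ lives. Then $\sum_vn_v=n\binom tj$, and so $\sum_v\lfloor n_v/3\rfloor\ge2^t/3$.

A vertex with $n_v\ge3$ belongs to the original tree, since at most one player is alive at or below a leaf. At each such vertex, form $\lfloor n_v/3\rfloor$ disjoint triples of these players, and apply Lemma 10 with $\ell=k-j$. No leaf is counted twice. ∎

*Proof of Theorem 9.* For bounded $n$ we have $S(n,k)=O(\phi^{3k})$, and Lemma 10 at the root suffices. So let $n$ be large.

Let $h$ be the binary entropy function in bits. Let $p^*=1/(1+\lambda^*)<0.47$, where $\lambda^*\approx1.172$ corresponds to $\mu=\phi^3$. Choose the largest $p\in(0,p^*]$ for which $\tau=\log n/(1-h(p))$ satisfies $p\tau\le k+1$. Then $\tau=\Theta(\log n)$.

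The parameter $\lambda=(1-p)/p$ gives some $\mu\ge\phi^3$, with $\alpha=1/(1+\log(1-p))$. We compute
$$\log\big(n^\alpha\mu^{p\tau}\big)=\alpha\tau\big(1-h(p)+p\log\lambda\big)=\tau .$$
By the choice of $p$, either $p\tau=k+1$ or $\mu=\phi^3$. Put $j=\lceil p\tau\rceil-1\in\{0,\dots,k\}$. In both cases,
$$S(n,k)\le n^\alpha\mu^{k+1}=2^\tau\phi^{3(k+1-p\tau)}\le2^\tau\phi^{3(k+1-j)}.\tag{6}$$

Let $R(t)=n\binom tj2^{-t}$. We have $\binom tj\ge2^{th(j/t)}/(t+1)$. At $t=\lfloor\tau\rfloor$, the exponent $th(j/t)$ differs from $\tau h(p)$ by $O(\log\tau)$. Hence $R(\lfloor\tau\rfloor)\ge\tau^{-O(1)}$.

For $t\ge0.98\tau$ we have $R(t-1)/R(t)=2(1-j/t)\ge1.04$. So $R(t)\ge3$ for some $t\ge\tau-O(\log\tau)$. The theorem now follows from Lemma 11 and (6). ∎

### 4.4 The Case Without a Strongest Player

**Theorem 12.** *Let $C,k\ge1$ be integers. If a $k$-stable tree for $n$ players has height at most $Ck$, then*
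$$n\le2\,(10Ck)^{C\cdot9^{C^2}}.$$
*In particular, for $k=\lceil\log n\rceil$, every $k$-stable tree has height $\Omega(\log n\cdot\sqrt{\log\log n})$.*

Fix the tree, and put $H=Ck$ and $r=(10H)^C$. We will choose a set $X$ of *active* players and color them with elements of $\mathbb Z_3$. All other players get the color $\bot$. Color $g+1$ beats color $g$, active players beat inactive ones, and games within a color are decided arbitrarily.

Let $X(v)$ be the set of active players that appear in the subtree of $v$. We call $v$

- *fixed* if its winner has the same color from $\mathbb Z_3$ in all $k$-conductions of its subtree;
- *mixed* if the honest winners of its descendants within distance $k$ show all three colors of $\mathbb Z_3$;
- *spread* if it has $r$ descendants within distance $k$ whose sets $X(\cdot)$ are nonempty and pairwise disjoint.

If $X\neq\emptyset$, stability forces the root to be fixed. We will contradict this for large $n$.

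For $u$ in the subtree of $v$, consider the siblings of the vertices other than $v$ on the path from $u$ to $v$. Those at distance more than $k$ from $v$ are the *guards* of $(u,v)$. There are at most $H$ guards.

*Certificates* are defined recursively, and they depend only on $X$. If $X(v)=\emptyset$, then the empty set is a certificate for $v$. If $u$ is a spread vertex in the subtree of $v$, then the union of $\{u\}$ with one certificate for each guard of $(u,v)$ is a certificate for $v$. By induction, a certificate for a vertex of height at most $\ell k$ has at most $(H+1)^\ell$ elements.

**Lemma 13.** *If the root has a certificate, then for some coloring of $X$ it is not fixed.*

*Proof.* Color the active players independently and uniformly. If $X(v)\ne\emptyset$, the color of the honest winner of $v$ depends only on the colors in $X(v)$. It is uniform by rotational symmetry.

So a spread vertex fails to be mixed with probability at most $3(2/3)^r$. The certificate has at most $r$ elements, and $3r(2/3)^r<1$ as $r\ge10$. Fix a coloring under which all its elements are mixed.

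We show by induction that a vertex $v$ with a certificate of mixed vertices is not fixed. This is clear if $X(v)=\emptyset$. Otherwise, let $u$ be as in the definition, and suppose that $v$ is fixed with color $g$.

The honest winner of any descendant within distance $k$ of $v$ can be promoted to $v$ with at most $k$ manipulations. So all these honest winners have color $g$. The guards are not fixed, by induction. Hence every sibling along the path from $u$ to $v$ has a $k$-conduction whose winner does not have color $g+2$.

As $u$ is mixed, it has a $k$-conduction whose winner has color $g+1$. These conductions concern disjoint subtrees. Combine them, and play the games on the path honestly. This is a $k$-conduction in which $v$ is won by color $g+1$, a contradiction. ∎

It remains to find a nonempty set $X$ for which the root has a certificate. We start with $X=N$ and delete players. The difficulty is that deletions made for one vertex can destroy the certificate of another.

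To handle this, we use a *watcher* for $v$, which is a procedure that may be called repeatedly. In each call it either deletes at least one active player or *passes*. It may pass only if $v$ currently has a certificate. Between calls, arbitrary players may be deleted by others.

**Lemma 14.** *Let $e_0=0$ and $e_\ell=3^\ell(2e_{\ell-1}+3)$. Let $M\ge r$, and let $v$ have height at most $\ell k$. Then $v$ has a watcher that, at every moment, has deleted at most $M^{e_\ell}+\Delta/M$ players. Here $\Delta$ counts all deletions since the watcher was started, including its own.*

*Proof.* We use induction on $\ell$. For $\ell=0$, the vertex is a leaf, and the watcher deletes its label if it is active.

For $\ell\ge1$, put $b=M^{2e_{\ell-1}}$, $s_0=M^3b$, and $s_i=s_{i-1}^3$. Then $s_\ell=M^{e_\ell}$, and $M\ge r\ge10H$ gives
$$rs_{i-1}^2+Hb\le s_i/(2M).\tag{7}$$

The watcher works in phases. If $|X(v)|<s_\ell$ when a phase is to begin, it deletes what remains of $X(v)$ and passes ever after.

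Otherwise, take the least $i$ such that some $u$ in the subtree of $v$ has height at most $ik$ and $|X(u)|\ge s_i$. Then $1\le i\le\ell$. Fix such a $u$ for the phase. Its *frontier* consists of its descendants at distance $k$ and its leaves at smaller distance. By minimality of $i$, each frontier vertex has fewer than $s_{i-1}$ active players. For each guard of $(u,v)$, start a new watcher with parameters $\ell-1$ and $M^2$.

A call during the phase is handled as follows.

1. If $X(u)=\emptyset$, the phase is *completed*. Discard the watchers of the guards and begin the next phase.
2. Otherwise, if $u$ is not spread, take a maximal family of frontier vertices whose sets $X(\cdot)$ are nonempty and pairwise disjoint. Delete the union of these sets.
3. Otherwise, call the watchers of the guards until one of them deletes a player. If all of them pass, then $v$ has a certificate, and we pass.

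Rule 2 is the greedy step from the sunflower lemma [9]. It deletes at least one and fewer than $rs_{i-1}$ players. By maximality, it shrinks every nonempty frontier set. So it is used at most $s_{i-1}$ times in the phase.

Let $\Delta'$ count all deletions during the phase. By (7) and induction, the number made by our watcher, including those under rule 3, is at most
$$rs_{i-1}^2+H\Big(b+\frac{\Delta'}{M^2}\Big)\le\frac{s_i+\Delta'}{2M}.$$
In a completed phase, $\Delta'\ge s_i$, so this is at most $\Delta'/M$. The one unfinished phase, or the final deletion of $X(v)$, adds at most $s_\ell$ beyond such a term. Summing over the phases proves the lemma. ∎

*Proof of Theorem 12.* Start with $X=N$, and call the watcher of the root, with $\ell=C$ and $M=r$, until it passes. All deletions are its own. So $\Delta\le r^{e_C}+\Delta/r$, and thus $\Delta\le2r^{e_C}$.

If $n>2r^{e_C}$, then $X$ is still nonempty and the root has a certificate. By Lemma 13, this contradicts stability. Finally, $e_1=9$ and $e_\ell\le3^{\ell+1}e_{\ell-1}$ for $\ell\ge2$, so $e_C\le9^{C^2}$. Taking logarithms twice gives the last claim of the theorem. ∎

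If the champion is prescribed by the standard bracket, a short argument gives a stronger bound. It matches the $O(k\log n)$ upper bound mentioned in [8].

**Observation 15.** *Let $n=2^t$. Suppose that a $k$-stable tree has, for every winner function, the same honest winner as a fixed balanced bracket on the $n$ players. Then its height is at least $k\log n$.*

*Proof.* Choose players $z_0,\dots,z_t$ so that, in the bracket, the path of $z_i$ meets the path of $z_t$ in round $t-i$ for each $i<t$. Let $z_{i-1}$ beat $z_i$, let $z_j$ beat $z_i$ whenever $j\ge i+2$, and let these players beat all others. The bracket is won by $z_0$.

In the stable tree, let $d_i$ be the least depth of a vertex whose honest winner is in $\{z_i,\dots,z_t\}$. For $i\ge1$, promote the honest winner of such a vertex to the root, and leave all games off its path honest. It beats every opponent that comes from a sibling of depth less than $d_{i-1}$. So at most $d_i-d_{i-1}+1$ manipulations are needed. By stability this number exceeds $k$. Hence $d_t\ge kt$. ∎

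## 5 Conclusion

For $n\ge3$, we determined the least number of games in a $k$-robust tournament up to a factor polylogarithmic in that number. Our tree also keeps the height bound of [8] up to an additive constant. For arbitrary game results, we showed that height $O(\log n+k)$ cannot always make the champion independent of the manipulations. Several questions remain.

- Can the gap between Theorems 7 and 9 be reduced to a constant?
- Can a tree as in Theorem 1 be computed in time linear in its size?
- Does every $k$-stable tree need height $\Omega(k\log n)$?
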